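# The critical dimension for proper Bayes minimax estimation under scale mixtures of normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A location vector in \(\mathbb R^p\) is estimated under quadratic loss from \(n\) independent observations on a known variance mixture of normal distributions. Suppose that the density is bounded and that the Pitman estimator has a finite moment of some order greater than four. We prove that a proper Bayes minimax estimator exists if and only if \(p\ge5\). The sample size is arbitrary, no monotone likelihood ratio is assumed, and the non-existence statement covers all priors.

We then show that the threshold five is not universal. For every \(n\ge2\) and every \(p\ge1\), consider Student \(t\) errors with \(\nu\) degrees of freedom, where \((n-1)\nu-2\) is positive and sufficiently small. The minimax risk is finite, and a proper Bayes estimator strictly dominates the Pitman estimator. For \(n=2\) this happens whenever \(2<\nu<4\) and \(\nu\le2+p/2\). In particular, the order four in the moment condition cannot be lowered.

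*AMS subject classification:* primary 62C20; 62C10; 62C15

*Keywords:* Minimax estimators; Proper Bayes estimators; Pitman estimator; Variance mixtures of normal distributions; Student distribution

## 1. Introduction

This paper asks in which dimensions a proper Bayes estimator of a location vector can be minimax under quadratic loss. The best equivariant estimator is inadmissible for \(p\ge3\), as Stein [15] showed for normal errors and Brown [3] for a wide class of errors. For normal errors, Strawderman [18] found proper Bayes minimax estimators when \(p\ge5\), and proved in [19] that no spherically symmetric ones exist when \(p=3,4\). Fourdrinier et al. [9] showed that Student priors can be used.

For variance mixtures of normals, minimax shrinkage estimators were given by Strawderman [20] and Berger [1]. Maruyama [12] and Fourdrinier, Kortbi and Strawderman [7] obtained proper Bayes ones. They assume a monotone likelihood ratio property and an inequality between moments of the mixing distribution. Bayes minimax results for other spherical distributions are in [8,13]. All these constructions concern a single spherically symmetric observation. It is remarked in [7] that the conditions found there allow a proper prior only if \(p>4\), as in the normal case. This leaves open whether the restriction comes from the method or from the problem.

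We show that the answer depends on the tails. Suppose first that the density is bounded and that the Pitman estimator has more than four moments. Then, for every sample size, the restriction belongs to the problem. When \(p\le4\), no proper prior, symmetric or not, has a minimax Bayes estimator (Theorem 3.2). When \(p\ge5\), suitable Student priors of large scale do (Theorem 3.1). For one observation, our hypotheses are just the moment conditions that [7] uses for proper priors. We know of no earlier non-existence theorem of this kind for non-normal errors in dimensions three and four.

Without the moment condition the threshold can disappear. For every \(n\ge2\), Student samples with \((n-1)\nu\) slightly above 2 admit a proper Bayes minimax estimator in any given dimension, including \(p=1\) (Theorem 3.3). For \(n=2\) and \(2<\nu<4\), we find the critical tail exponent among Student priors with heavier tails than the errors (Theorem 3.4). The risk difference is then governed by samples whose points are far apart, and an integral operator replaces the Laplacian.

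Several ideas come from earlier work. Lemma 3.1 is a rigorous version of Brown's heuristic risk expansion [5], and its leading term has the form found by Stein [17]. Controlling the remainder by a large scale goes back to [15]; see [2] for a recent use of rescaled priors. Lemma 2.1 uses the Bayes risk functional familiar from [4]. Perng [14] showed that the moment conditions for admissibility in one dimension [3,16] cannot be dropped, and Theorems 3.3 and 3.4 concern the stronger property of domination by a proper Bayes rule. The main new step is Lemma 3.3, which deduces from minimaxity that the marginal densities of an arbitrary prior are nearly flat on most of the space.

Section 2 sets up the model and gives two expressions for Bayes estimators. The theorems are in Section 3, examples in Section 4 and concluding remarks in Section 5. The longer lemmas are proved in the Appendix.

## 2. General expressions for Bayes estimators

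Let \(X_i=\theta+\sqrt{V_i}\,N_i\), \(1\le i\le n\). The \(N_i\) are standard normal in \(\mathbb R^p\), the \(V_i\) are copies of a positive variable \(V\) with known law, and all are independent. With \(\varphi_v\) the \(N(0,vI)\) density, the error density is \(f=E\varphi_V\). We assume throughout that

\[
E[V^{-p/2}]<\infty, \tag{2.1}
\]

that is, that \(f\) is bounded. The loss is \(|\delta-\theta|^2\).

A radial function evaluated at a number \(v\) means its value on \(|z|=v\). We write \(B(t,R)\) for a ball and \(\omega_p\) for the area of the unit sphere. Positive constants \(C,c\) may change from line to line. They do not depend on \(\theta\), on the scale of a prior, or on a truncation parameter.

Put \(L_x(\theta)=\prod f(x_i-\theta)\) and \(Y=(X_2-X_1,\dots,X_n-X_1)\in\mathbb R^d\), where \(d=(n-1)p\). The density of \(Y\) is \(g(y)=\int L_x(\theta)\,d\theta\). For \(n=1\), take \(Y=0\) and \(g=1\). The Pitman estimator \(T\) is the mean of the flat-prior posterior density \(L_x/g\). Let \(Z=T-\theta\). In all cases considered, its constant risk \(R_0=E|Z|^2\) is finite, and it is the minimax risk [11]. Given \(Y=y\), the error \(Z\) has mean zero, a density \(f_y\) and a covariance matrix \(\Sigma_y\).

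Set \(\tau=(\sum1/V_i)^{-1}\) and \(W=\tau\sum X_i/V_i\). Given the \(V_i\), the vector \(W\) is \(N(\theta,\tau I)\) and independent of \(Y\). The conditional density of \(Y\) is proportional to \(e^{-Q(y)}\), where

\[
0\le Q(y)=\sum\frac{|x_i-W|^2}{2V_i}\le\frac{|y|^2}{2\tau}.
\]

The estimator \(T\) is an average of values of \(W\), so it lies in the convex hull of the sample. With \(\mu=T-W\),

\[
f_y(z)=E[\varphi_\tau(z-\mu)\mid y],\qquad|\mu|\le2|y|. \tag{2.2}
\]

The function \(g\) is positive, continuous and at most \(g(0)=\int f^n\). The law of \((V_i)\) given \(Y=y\) has density

\[
e^{-Q(y)}\,g(0)/g(y) \tag{2.3}
\]

with respect to its law given \(Y=0\). In particular \(f_0=f^n/g(0)=E[\varphi_\tau\mid0]\).

Let \(g_1=\min_{|y|\le1}g(y)\). For \(h\ge1\), define the increasing, rotation invariant sets

\[
A_h=\{y:|y|\le h,\ g(y)\ge g_1h^{-d-1}\}.
\]

Thus \(A_1\) is the unit ball. Since \(R_0\ge pE\tau\ge(p/n)E\min V_i\), we have \(P(V>v)^n\le C/v\). Hence \(E|Y|^{1/n}<\infty\) and

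\[
P(Y\notin A_h)\le Ch^{-1/n}. \tag{2.4}
\]

For a finite prior measure \(\pi\), the almost everywhere unique Bayes estimator is \(\delta_\pi=T+\gamma(T,Y)\), where

\[
\gamma(t,y)=\frac{J^\pi_y(t)}{m^\pi_y(t)},\qquad
m^\pi_y=f_y*\pi,\qquad
J^\pi_y(t)=\int(\theta-t)f_y(t-\theta)\,\pi(d\theta). \tag{2.5}
\]

We omit the superscript when the prior is \(\pi\). The risk of \(\delta_\pi\) is \(R_0+\Delta_\pi(\theta)\), with

\[
\Delta_\pi(\theta)=E_\theta\big[|\gamma|^2+2Z\cdot\gamma\big].
\]

**Lemma 2.1.** *For integrable \(\psi\ge0\), let \(I(\psi)=E\int|J_Y^\psi|^2/m_Y^\psi\,dt\). Then \(I(\psi)=-\int\Delta_\psi\psi\). If \(\delta_\pi\) is minimax, then \(E_\theta|\gamma|^2\le4R_0\) for all \(\theta\), and*

\[
E\int|\gamma(t,Y)|^2m_Y^\psi(t)\,dt\le4I(\psi). \tag{2.6}
\]

**Proof.** By Jensen's inequality \(I(\psi)\le R_0\int\psi\). By Fubini's theorem,

\[
\int E_\theta[Z\cdot\gamma]\,\psi(\theta)\,d\theta=-E\int\gamma\cdot J_Y^\psi\,dt .
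\]

Taking \(\pi=\psi\) gives the first claim. Minimaxity means \(E_\theta|\gamma|^2\le-2E_\theta[Z\cdot\gamma]\). Apply the Cauchy–Schwarz inequality to this, before and after integration against \(\psi\). □

A second expression is convenient for smooth priors. Let \(Z'\) be a copy of \(Z\), conditionally independent of the sample given \(Y\), and put \(U=Z-Z'\). Let \(E'\) denote expectation given the sample. Then \(\theta+U\) is a draw from the flat-prior posterior, and \(U\) has the radial density

\[
q(u)=\int\frac{L_x(0)L_x(u)}{g(y)}\,dx. \tag{2.7}
\]

If \(\pi\) has a positive density and \(w(u)=\pi(\theta+u)/\pi(\theta)\), then

\[
\delta_\pi-\theta=Z_w:=\frac{E'[Uw(U)]}{E'w(U)}.
\]

We use the integrable densities

\[
\pi(\theta)=(\ell^2+|\theta|^2)^{-\beta_1/2}(\ell_1^2+|\theta|^2)^{-\beta_2/2},\qquad1\le\ell\le\ell_1, \tag{2.8}
\]

where \(\beta_i\ge0\) and \(\beta=\beta_1+\beta_2=p+\eta\) with \(\eta>0\). For \(\beta_2=0\) this is a Student prior with \(\eta\) degrees of freedom, denoted by \(\pi_{\eta,\ell}\).

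Write

\[
r=(\ell^2+|\theta|^2)^{1/2},\qquad r'=(\ell^2+|\theta+u|^2)^{1/2},\qquad \bar w=\min(w,2^\beta),\qquad\tilde w=w-\bar w .
\]

The value \(w(u)\) lies between 1 and \((r/r')^\beta\). Hence \(\tilde w(u)\ne0\) requires \(r'<r/2\), and so \(r/2<|u|<3r/2\). Moreover,

\[
\tilde w\le(r/r')^\beta\le r^\beta,\qquad\int\tilde w\le Cr^\beta. \tag{2.9}
\]

**Lemma 2.2.** *For the priors (2.8), both \(|Z_w|\) and \(|Z_{\bar w}|\) are at most \(2r+E'|U|\). On the event \(E'|U|^2\le r^2/16\), we have \(E'\bar w(U)\ge c\) and*

\[
\big||Z_w|^2-|Z_{\bar w}|^2\big|\le Cr^2\min\{1,E'\tilde w(U)\}.
\]

**Proof.** Both weights are non-increasing functions of \(|\theta+U|\), so reweighting by either cannot increase the mean of \(|\theta+U|\). This gives the first bound. On the stated event, \(|U|\le r/2\) has conditional probability at least \(3/4\), whence \(E'\bar w\ge c\). Finally, \(Z_w-Z_{\bar w}=E'[(U-Z_{\bar w})\tilde w]/E'w\). □

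## 3. Proper Bayes minimax estimators

### 3.1. More than four moments

In this subsection we assume that

\[
E|Z|^s<\infty\quad\text{for some }s>4. \tag{3.1}
\]

It suffices that some equivariant estimator \(\delta\) have such a moment, because \(Z=(\delta-\theta)-E[\delta-\theta\mid Y]\). By rotation invariance, \(E\Sigma_Y^2=aI\) with \(0<a<\infty\).

**Lemma 3.1.** *Assume (2.1) and (3.1). Let \(\pi\) be given by (2.8) with \(0<\eta<s-4\), and let \(\xi\) and \(H\) be the gradient and Hessian of \(\log\pi\) at \(\theta\). There are \(C,\varepsilon>0\), independent of \(\ell,\ell_1,\theta\), such that*

\[
\big|\Delta_\pi(\theta)-a(|\xi|^2+2\operatorname{tr}H)\big|\le Cr^{-2-\varepsilon}.
\]

The proofs of all the lemmas of this section are in the Appendix.

**Theorem 3.1.** *Assume (2.1) and (3.1), with \(n\ge1\) and \(p\ge5\). Let \(0<\eta<\min(p,s)-4\). For all sufficiently large \(\ell\), the proper Bayes estimator for \(\pi_{\eta,\ell}\) has risk strictly less than \(R_0\) at every \(\theta\).*

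**Proof.** For this prior,

\[
|\xi|^2+2\operatorname{tr}H=\frac{\beta(\beta+4)|\theta|^2}{r^4}-\frac{2\beta p}{r^2}\le-\frac{\beta(p-4-\eta)}{r^2}.
\]

Since \(r\ge\ell\), Lemma 3.1 gives the result. □

For the converse the prior is arbitrary, and no expansion is available. We use a function whose gradient is controlled exactly by \(\gamma\). It extends to samples the device of integrating the sampling density, used in [1,13].

The vector field \(z\mapsto E[1_{A_h}(Y)\Sigma_Yz\,f_Y(z)]\) commutes with orthogonal maps. It therefore equals \(\kappa_h(|z|)z\), and \(\kappa_h\ge0\) because \(\Sigma_Y\) is positive definite. Put

\[
F_h(z)=\int_{|z|}^\infty v\kappa_h(v)\,dv,\qquad M_h=F_h*\pi .
\]

Both increase with \(h\). By (2.5),

\[
\nabla M_h(t)=E\big[1_{A_h}\Sigma_Y\gamma(t,Y)\,m_Y(t)\big]. \tag{3.2}
\]

Define \(a_h\) by \(E[1_{A_h}\Sigma_Y^2]=a_hI\). Integration by parts, Hölder's inequality and (2.4) give

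\[
\int F_h=\frac1p\int|z|^2\kappa_h(|z|)\,dz=a_h,\qquad0\le a-a_h\le Ch^{-c}. \tag{3.3}
\]

We also use the reference functions

\[
F(z)=\int_{|z|}^\infty vf_0(v)\,dv,\qquad\Pi_R(t)=\int F\big((|t-\theta|-R)_+\big)\,\pi(d\theta).
\]

**Lemma 3.2.** *Assume (2.1) and (3.1), with \(p\in\{3,4\}\). Let \(\pi\) be a finite measure for which \(\delta_\pi\) is minimax. For \(R\ge0\), \(h\ge1\) and \(y\in A_h\),*

\[
\Pi_R(t)\le C\int_{B(t,R+2)}\Pi_0,\qquad\Pi_R(t)\le Ce^{CR}\,\Pi_0(t), \tag{3.4}
\]

\[
c\,\Pi_0\le M_h\le Ch^C\,\Pi_{2h},\qquad m_y\le Ch^C\,\Pi_{2h}. \tag{3.5}
\]

*Consequently,*

\[
|\log M_h(t)-\log M_h(t')|\le C(h+|t-t'|). \tag{3.6}
\]

Where \(\gamma\) is small, these rough comparisons can be made sharp.

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, there are \(C_0\) and \(c_0\in(0,1)\) with the following property. Let \(h\ge2\) and \(\rho\ge h^{C_0}\). Let \(\Omega\) be a cube of side \(\rho\) and centre \(t_0\) such that*

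\[
E\Big[1_{A_h}\int_{B(t_0,10\rho)}|\gamma(t,Y)|^2dt\Big]\le\rho^{-6}. \tag{3.7}
\]

*Then, for every \(y\in A_h\),*

\[
\int_\Omega\Big(\frac{m_y}{M_h}-\frac1{a_h}\Big)_+^2dt\le\rho^{\,p-c_0}.
\]

**Theorem 3.2.** *Assume (2.1) and (3.1), with \(n\ge1\) and \(p\le4\). Then no proper Bayes estimator is minimax.*

**Proof.** Suppose that \(\pi\) is a probability measure and that \(\delta_\pi\) is minimax.

*Dimensions one and two.* Here we follow Eaton's proof [6] of the admissibility of \(T\); see also [10,16]. Let \(\chi\) be smooth with compact support, and put \(\chi_1=\chi(t-Z)\), \(\chi_2=\chi(t-Z')\). For \(\psi=\chi^2\),

\[
J_y^\psi(t)=-\tfrac12E[U(\chi_1-\chi_2)(\chi_1+\chi_2)\mid y].
\]

The Cauchy–Schwarz inequality gives \(I(\chi^2)\le E|U|^4\int|\nabla\chi|^2\). For \(p\le2\) this can be made arbitrarily small with \(\chi=1\) on the unit ball. By (2.6), \(\gamma=0\) almost everywhere. Taking Fourier transforms, \(\hat\pi\,\nabla\hat f_y=0\) for almost every \(y\). This is impossible, since \(\hat\pi(0)=1\) and \(\nabla\hat f_y(k)=-\Sigma_yk+o(|k|)\).

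From now on \(p\in\{3,4\}\).

*Step 1: a sharp bound for \(\gamma\).* Fix \(0<\eta<s-4\). For \(R=2^J\), let

\[
\psi_R(\theta)=(1+|\theta|^2)^{-(p-2)/2}(1+|\theta|^2/R^2)^{-(2+\eta)/2}.
\]

This is a multiple of a density (2.8), and its Laplacian integrates to zero. Lemmas 2.1 and 3.1 therefore give

\[
I(\psi_R)\le a\int\frac{|\nabla\psi_R|^2}{\psi_R}+C\le a(p-2)^2\omega_p\log R+C .
\]

Hence

\[
E\int|\gamma|^2m_Y^{\psi_R}\,dt\le4a(p-2)^2\omega_p\log R+C. \tag{3.8}
\]

Put \(\rho_j=2^{j/20}\) and \(h_j=\rho_j^{\,\varepsilon}\). Choose \(\varepsilon\le1/C_0\) so small that each of the finitely many powers \(h_j^C\) below is at most \(\rho_j^{c_0/4}\). We consider only \(j\ge j_0\), with \(j_0\) large.

For \(y\in A_{h_j}\), the bound (A.2) of the Appendix gives \(\operatorname{tr}\Sigma_y\le Ch_j^C\), so \(P(|Z|>2^{j/2}\mid y)\le C2^{-j/2}\). Thus, for such \(y\), for \(j\le J\) and for \(2^{j-1}\le|t|\le2^{j+2}\),

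\[
|t|^{2-p}\le(1+e_{j,J})\,m_y^{\psi_R}(t),\qquad e_{j,J}=C(2^{-j/2}+4^{j-J}). \tag{3.9}
\]

*Step 2: the exceptional cubes.* Cover the annulus \(\{2^j\le|t|<2^{j+1}\}\) by the cubes of a grid of side \(\rho_j\). Call a cube good if it satisfies (3.7) with \((h,\rho)=(h_j,\rho_j)\), and bad otherwise. The balls in (3.7) have bounded overlap. By (3.8) and (3.9) with \(J=j\), there are at most \(C\rho_j^6\,j\,2^{j(p-2)}\) bad cubes.

The rays from the origin that meet a given cube have angular measure at most \(C(\rho_j2^{-j})^{p-1}\). Each ray meets the cube in an interval, over which \(\log M_{h_j}\) changes by at most \(C\rho_j\), by (3.6). Averaged over rays, the total change over the bad cubes is therefore at most

\[
Cj\rho_j^{6+p}2^{-j}\le Cj2^{-j/2}. \tag{3.10}
\]

*Step 3: the good cubes.* Let \(\mathcal G_j\) be the part of the annulus covered by good cubes, and let \(e_t=t/|t|\). Define

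\[
\mathcal W_j=E\Big[1_{A_{h_j}}\int_{\mathcal G_j}|\Sigma_Ye_t|^2\Big(\frac{m_Y}{M_{h_j}}\Big)^2|t|^{-p}dt\Big].
\]

We have \(E[1_{A_h}|\Sigma_Ye_t|^2]=a_h\). Lemma 3.3 and Minkowski's inequality give

\[
\mathcal W_j^{1/2}\le(\omega_p\log2/a_{h_j})^{1/2}+Ch_j^C\rho_j^{-c_0/2}.
\]

By (3.3), \(\mathcal W_j\le\omega_p\log2/a+C2^{-cj}\). Now combine (3.2), (3.8), (3.9) and the Cauchy–Schwarz inequality:

\[
\begin{aligned}
\sum_{j=j_0}^{J-1}\int_{\mathcal G_j}|e_t\cdot\nabla\log M_{h_j}|\,|t|^{1-p}dt
&\le\Big(E\int|\gamma|^2m_Y^{\psi_R}dt\Big)^{1/2}\Big(\sum_{j=j_0}^{J-1}(1+e_{j,J})\mathcal W_j\Big)^{1/2}\\
&\le\big(4a(p-2)^2\omega_p\log R+C\big)^{1/2}\big(a^{-1}\omega_p\log R+C\big)^{1/2}\\
&\le2(p-2)\omega_p\log R+C .
\end{aligned}\tag{3.11}
\]

*Step 4: conclusion.* Follow \(\log M_{h_j}\) outward along each ray, and replace \(h_j\) by \(h_{j+1}\) at radius \(2^{j+1}\). The replacement cannot decrease the function. Let \(M_\infty=\sup_hM_h\). By (3.10) and (3.11), for all large \(v\) the average of \(\log M_\infty\) over \(|t|=v\) is at least \(-2(p-2)\log v-C\).

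By Jensen's inequality, the average of \(M_\infty\) over that sphere is at least \(cv^{-2(p-2)}\). Since \(2(p-2)\le p\), we get \(\int M_\infty=\infty\). But (3.3) and monotone convergence give \(\int M_\infty=a<\infty\). □

### 3.2. Student samples with fewer than four moments

Now let \(n\ge2\) and

\[
f(z)=c_\nu(\nu+|z|^2)^{-(p+\nu)/2},\qquad\alpha=(n-1)\nu-2>0 . \tag{3.12}
\]

Let \(D\) be the distance from \(\theta\) to the second nearest observation. For \(R\ge1\), let \(q_R\) be the density of the measure \(P(U\in\cdot\,,\,D\le R)\).

**Lemma 3.4.** *In the model (3.12), the flat-prior posterior density satisfies*

\[
L_x(t)/g(y)\le C\max_if(x_i-t). \tag{3.13}
\]

*Furthermore:*

(a) *If \(n\le3\) or \(\nu<p\), then \(q(u)\le C|u|^{-p-2-\alpha}\). In the other cases the bound holds after adding \(C|u|^{-4p}\log^{n-2}(2+|u|)\).*

(b) *If \(n\le3\) or \(\nu\le5/6\), then \(q_R(u)\le C|u|^{-p-2-\alpha}\min(1,R/|u|)^{1/12}\).*

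(c) *If \(n=2\) and \(R<|u|/2\), then \(q_R(u)\le CR^pf(u)^2\).*

*For \(0<\alpha\le1/2\), the constants depend only on \(n\) and \(p\).*

Part (a) shows that \(R_0<\infty\). The next lemma says that, for small \(\alpha\), the Pitman estimator pays much more on widely scattered samples than a Bayes estimator can lose elsewhere.

**Lemma 3.5.** *In the model (3.12), let \(0<\alpha\le1/2\). Take the prior \(\pi_{\eta,\ell}\) with \(\ell\ge2\) and*

\[
\eta=\frac1{12(n-1)(5p+19)} . \tag{3.14}
\]

*With constants depending only on \(n\) and \(p\),*

(a) \(E[|Z_w|^2-|Z|^2;D\le r]\le Cr^{-\alpha}\),

(b) \(E[|Z_w|^2;D>r]\le Cr^{-\alpha}\),

(c) \(E[|Z|^2;D>r]\ge c\,\alpha^{-1}r^{-\alpha}\).

Together these give \(\Delta_\pi(\theta)\le(2C-c/\alpha)r^{-\alpha}\), which proves the following theorem.

**Theorem 3.3.** *For every \(n\ge2\) and \(p\ge1\) there is \(\alpha_0>0\) such that the following holds for Student errors with \(2<(n-1)\nu<2+\alpha_0\). The minimax risk is finite. For \(\eta\) as in (3.14) and any \(\ell\ge2\), the proper Bayes estimator for \(\pi_{\eta,\ell}\) has strictly smaller risk than the Pitman estimator at every \(\theta\).*

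For \(n=2\) the Pitman estimator is the sample mean, and the risk difference has an explicit limit. Put \(\Xi(v)=v^2/(1+v)^2-1/4\).

**Lemma 3.6.** *Let \(n=2\), \(2<\nu<4\) and \(0<\eta<\nu\), and take the prior \(\pi_{\eta,\ell}\) with \(\ell\ge1\). If \(r\to\infty\) and \((\ell/r,\theta/r)\to(\lambda,\vartheta)\), then \(r^\alpha\Delta_\pi(\theta)\to2c_\nu\mathcal L(\lambda,\vartheta)\), where*

\[
\mathcal L(\lambda,\vartheta)=\lim_{\zeta\downarrow0}\int_{|x|>\zeta}\Xi\big((\lambda^2+|\vartheta+x|^2)^{-\beta/2}\big)\frac{dx}{|x|^{p+\alpha}} .
\]

To determine the sign, fix a unit vector \(e\), put \(S_b(x)=(|x|^b-1)/(|x|^b+1)\), and define

\[
\Gamma(b)=\frac14\int_{|x|>1}(1+|x|^{\alpha-p})\,S_b(x)\,\big[S_b(x)-2S_{p-\alpha}(x)\big]\frac{dx}{|x-e|^{p+\alpha}} . \tag{3.15}
\]

Let \(0<\alpha<\min(2,p)\). The integral converges absolutely. Since \(S_{2b}<2S_b\) for \(|x|>1\), we have \(\Gamma<0\) on \((0,2(p-\alpha)]\). For \(b\ge p-\alpha\) the integrand increases strictly with \(b\). As \(b\to\infty\), its limit is positive and not integrable near \(e\), so \(\Gamma(b)\to\infty\). Hence \(\Gamma\) has a unique positive zero \(\beta^*=\beta^*(p,\nu)\), at which it changes sign, and

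\[
\beta^*>2(p-\alpha). \tag{3.16}
\]

**Theorem 3.4.** *Consider two observations with Student errors, where \(2<\nu<\min(4,p+2)\). Let \(0<\eta<\nu\).*

(a) *If \(p+\eta<\beta^*\), then for all sufficiently large \(\ell\) the Bayes estimator for \(\pi_{\eta,\ell}\) has strictly smaller risk than the sample mean at every \(\theta\).*

(b) *If \(p+\eta>\beta^*\), it is not minimax for any \(\ell\ge1\).*

*In particular, a proper Bayes minimax estimator exists whenever \(2<\nu<4\) and \(\nu\le2+p/2\).*

**Proof.** We first check that \(\Gamma(b)\) is the principal value at \(e\) of \(\int\Xi(|x|^{-b})|x-e|^{-p-\alpha}dx\). The inversion \(x\mapsto x/|x|^2\) turns the part over \(|x|<1\) into

\[
\int_{|x|>1}\Xi(|x|^b)\,|x|^{\alpha-p}\,|x-e|^{-p-\alpha}dx .
\]

It alters the excluded ball of radius \(\zeta\) by a set of volume \(O(\zeta^{p+1})\), on which the integrand is \(O(\zeta^{1-p-\alpha})\). This error tends to zero. Since \(4\,\Xi(|x|^{\pm b})=S_b^2\pm2S_b\), the two parts add up to (3.15).

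In Lemma 3.6 we have \(\lambda^2+|\vartheta|^2=1\). If \(\vartheta=0\), the integrand is negative, so \(\mathcal L<0\). If \(\vartheta\ne0\), concavity of \(v\mapsto-\log(\lambda^2+e^{2v})\) gives

\[
(\lambda^2+|\vartheta+x|^2)^{-\beta/2}\le(|\vartheta+x|/|\vartheta|)^{-\beta|\vartheta|^2}.
\]

Since \(\Xi\) is increasing, \(\mathcal L(\lambda,\vartheta)\le|\vartheta|^{-\alpha}\Gamma(\beta|\vartheta|^2)\), with equality when \(\lambda=0\).

If \(\beta<\beta^*\), every possible limit is thus negative. Were (a) false, there would be \(\ell_k\to\infty\) and \(\theta_k\) with a non-negative risk difference, and a convergent subsequence of \((\ell_k/r_k,\theta_k/r_k)\) would contradict Lemma 3.6. For (b), fix \(\ell\) and let \(|\theta|\to\infty\). The limit is \(2c_\nu\Gamma(\beta)>0\). Finally, \(\alpha\le p/2\) implies \(\beta^*>p\) by (3.16). □

## 4. Examples

**Example 4.1.** *Gamma and finite mixtures.* Suppose that (2.1) holds and that \(V\) has all positive moments. This covers the normal distribution, contaminated normal distributions, and gamma mixing with shape greater than \(p/2\). Condition (3.1) holds for every \(n\) and \(s\). Thus proper Bayes minimax estimators exist exactly when \(p\ge5\), and any Student prior with \(\eta<p-4\) and a sufficiently large scale gives one.

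**Example 4.2.** *Student errors with more than four moments for the Pitman estimator.* For \(n=1\), Theorems 3.1 and 3.2 apply when \(\nu>4\). The proper Student priors of [7, Example 4.1] need \(\nu>2+p^2/(p-4)\), which is \(\nu>27\) in dimension five, although their scale is explicit.

For \(n\ge2\) and \(p\ge2\), Lemma 3.4(a) gives (3.1) as soon as \((n-1)\nu>4\). For instance, with six or more multivariate Cauchy observations in dimension \(p\ge2\), a proper Bayes minimax estimator exists if and only if \(p\ge5\).

**Example 4.3.** *Two Student observations.* Theorem 3.4 gives a proper Bayes estimator that dominates the sample mean in the following ranges.

| \(p\) | Degrees of freedom |
|---|---|
| 1 | \(2<\nu\le5/2\) |
| 2 | \(2<\nu\le3\) |
| 3 | \(2<\nu\le7/2\) |
| 4 | \(2<\nu<4\) |

By Theorem 3.2, there is none in these dimensions when \(\nu>4\). In dimension four the transition is therefore exactly at \(\nu=4\). This also shows that Theorem 3.2 becomes false if (3.1) is replaced by a moment condition of any order less than four.

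For \(p=3\) and \(\nu=3\), (3.16) gives \(\beta^*>4\). So a Cauchy prior of large scale yields an estimator that dominates the mean of two trivariate \(t_3\) observations.

## 5. Conclusions

For bounded variance mixtures of normals whose Pitman estimator has more than four moments, five is the exact critical dimension for proper Bayes minimaxity, at every sample size. For sufficiently heavy-tailed Student samples of size at least two, proper Bayes minimax estimators also exist in dimensions one to four. All the minimax estimators constructed here are admissible, being unique Bayes rules.

Some questions remain. The required scale in Theorems 3.1 and 3.4, and the number \(\alpha_0\) in Theorem 3.3, have not been computed. We have not treated unbounded densities or the boundary case \((n-1)\nu=4\). Theorem 3.4(b) concerns Student priors only. It suggests that, for two observations, no proper Bayes minimax estimator exists when \(\beta^*<p\), but we have not proved this.

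## Appendix A

**Proof of Lemma 3.1.** We first show that, for each \(\varepsilon>0\),

\[
E\tilde w(U)\le Cr^{\eta-s+\varepsilon}. \tag{A.1}
\]

Take \(h=r^{n(p+s)}\). By (2.4) and (2.9), the event \(Y\notin A_h\) contributes at most \(Cr^{\eta-s}\). Let \(q^*\) be the integral (2.7) restricted to \(A_h\).

For \(0<\lambda\le1\) we have \(L_{\lambda x}(\lambda u)\ge L_x(u)\). Since \(g\) is a mixture of centred normal densities, Hölder's inequality gives \(g(\lambda y)\le g(y)^{\lambda^2}g(0)^{1-\lambda^2}\). Choose \(\lambda_0<1\), independent of \(r\), so that \(g(\lambda y)\le Cr^\varepsilon g(y)\) for \(y\in A_h\) and \(\lambda_0\le\lambda\le1\). The substitution \(x\mapsto\lambda x\) in (2.7) then yields \(q(\lambda u)\ge cr^{-\varepsilon}q^*(u)\). As \(q\) is radial, for \(|u|\ge r/2\),

\[
Cr^{-s}\ge P(\lambda_0|u|\le|U|\le|u|)\ge cr^{p-\varepsilon}q^*(u).
\]

With (2.9), this proves (A.1).

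Let \(\Lambda=(E'|U|^4)^{1/4}\). Then \(E\Lambda^s<\infty\), \(|Z|\le\Lambda\) and \(E'|Z'|^4\le16\Lambda^4\). By Lemma 2.2, the event \(\Lambda>r/4\) contributes \(O(r^{2-s})\) to \(\Delta_\pi\). On its complement, replacing \(w\) by \(\bar w\) costs \(O(r^{2+\eta-s+\varepsilon})\), by (A.1). Both errors are of the required order when \(\varepsilon\) is small.

Put \(K=H+\xi\xi^\top\). For all \(u\),

\[
\bar w(u)=1+\xi\cdot u+\tfrac12u^\top Ku+O(|u|^3/r^3).
\]

For \(|u|\le r/2\) this is Taylor's formula, and for larger \(u\) it follows from the boundedness of \(\bar w\). Let \(v_Y=\frac12E'[Z'\,(Z'^\top KZ')]\), which is a function of \(Y\). On \(\Lambda\le r/4\),

\[
\begin{aligned}
-E'[Z'\bar w(U)]&=\Sigma_Y\xi+\Sigma_YKZ-v_Y+O(\Lambda^4/r^3),\\
E'\bar w(U)&=1+\xi\cdot Z+O(\Lambda^2/r^2).
\end{aligned}
\]

The second quantity is bounded below, and the ratio of the two is \(Z_{\bar w}-Z\). Therefore

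\[
|Z_{\bar w}|^2-|Z|^2=|\Sigma_Y\xi|^2+2Z\cdot(\Sigma_Y\xi-v_Y)+2Z^\top\Sigma_YHZ+O(\Lambda^5/r^3).
\]

The remainder has expectation \(O(r^{2-\min(s,5)})\) on this event. On \(\Lambda>r/4\) the explicit terms are \(O(\Lambda^4/r^2)\), so restoring that event costs \(O(r^{2-s})\). Since \(E[Z\mid Y]=0\), their full expectation is \(a(|\xi|^2+2\operatorname{tr}H)\). □

**Proof of Lemma 3.2.** *Bounds on the kernels.* We have \(E[\tau^2\mid y]\le E[|Z|^4\mid y]<\infty\) for almost every \(y\), so (2.3) gives \(E[\tau^2\mid0]<\infty\). Also \(E[\tau^{-p/2}\mid0]<\infty\), because \(f_0\) is bounded. By (2.2) and (2.3), for \(y\in A_h\),

\[
E[|Z|^4\mid y]\le Ch^C,\qquad f_y(z)\le Ch^Cf_0\big((|z|-2h)_+\big),\qquad|\hat f_y|\le Ch^C\hat f_0 . \tag{A.2}
\]

Choose \(\tau_0\) with \(P(2\tau_0\le\tau\le3\tau_0\mid0)>0\). For \(|y|\le1\),

\[
E[\varphi_\tau(z-\mu);\tau<\tau_0\mid y]\le C\,E[\varphi_\tau(z-\mu);\tau\ge\tau_0\mid y]. \tag{A.3}
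\]

Indeed, the left side is at most \(C\exp\{-(|z|-2)_+^2/2\tau_0\}\), and the expectation on the right is at least \(c\exp\{-(|z|+2)^2/4\tau_0\}\).

Put \(G_y(z)=E[\tau\varphi_\tau(z-\mu)\mid y]\), so that \(G_0=F\). We combine (2.3) and (A.3) with the inequality

\[
\varphi_\tau(z+u)+\varphi_\tau(z-u)\ge2e^{-|u|^2/2\tau}\varphi_\tau(z).
\]

For \(|y|\le1\) and \(|u|\le1\), this gives

\[
f_y\le CG_y,\qquad f_y+f_{-y}\ge cf_0,\qquad G_y(z+u)+G_y(z-u)\ge cG_y(z). \tag{A.4}
\]

On \(A_1\) we have \(\Sigma_y\ge E[\tau\mid y]I\ge cI\). So \(\kappa_1\ge cf_0\), and \(F_h\ge cF\). In the other direction, (A.2) and \(f_0\le CF\) show that \(f_y(z)\), for \(y\in A_h\), and \(F_h(z)\) are at most \(Ch^CF((|z|-2h)_+)\). This proves (3.5).

For each \(\theta\), the ball \(B(t,R+2)\) contains a unit ball whose points are within \(\max(|t-\theta|-R,1)\) of \(\theta\). This proves the first part of (3.4).

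*Use of minimaxity.* Fix \(t\). We have \(E_t|\gamma|^2\le4R_0\), and \(f_y(z)\ge c\) for \(|y|\le1\), \(|z|\le14\). Hence some \(y\in A_1\) satisfies \(\int_{B(t,14)}|\gamma(\cdot,y)|^2\le C\). Put \(N=G_y*\pi\) for this \(y\). Differentiation gives \(|\nabla N-J_y|\le2m_y\), so by (A.4)

\[
|\nabla\log N|\le C(1+|\gamma(\cdot,y)|).
\]

Let \(b\) be the mean of \(\log N\) on \(B(t,14)\). Poincaré's inequality gives \(\int_{B(t,14)}|\log N-b|\le C\).

If \(t'\in B(t,13)\), then (A.4) shows that \(N\ge cN(t')\) on at least half of \(B(t',1)\). Hence \(N(t')\le Ce^b\). Also \(e^b\le C\sup_{B(t,1)}N\le C\Pi_3(t)\), since \(G_y(z)\le CF((|z|-2)_+)\). Finally, \(|\mu|\le2\), (2.3) and (A.3) give \(\int_{B(t,11)}\Pi_0\le C\int_{B(t,13)}N\). Thus

\[
\Pi_9(t)\le C\int_{B(t,11)}\Pi_0\le Ce^b\le C\Pi_3(t).
\]

The function \(F(v)\) is decreasing and log-convex in \(v^2\), and \(2(v-3)^2\ge v^2+(v-9)^2\) for \(v\ge11\). So \(F((v-3)_+)^2\le CF(v)F((v-9)_+)\) for all \(v\ge0\), and the Cauchy–Schwarz inequality gives \(\Pi_3^2\le C\Pi_0\Pi_9\). It follows that \(\Pi_9\le C\Pi_0\).

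Since \(\Pi_0(t+u)\le\Pi_{|u|}(t)\), iteration yields \(\Pi_0(t+u)\le Ce^{C|u|}\Pi_0(t)\). The second part of (3.4) now follows from the first, and (3.6) follows from (3.4) and (3.5). □

**Proof of Lemma 3.3.** Take \(t_0=0\) and put \(\sigma=\sqrt\rho\). Since \(h\ge2\), constants may be absorbed into powers \(h^C\). We may assume \(\sigma\ge64h\).

*Step 1: \(M_h\) is nearly constant.* By (3.2), (3.4) and (3.5), \(|\nabla\log M_1|^2\le CE[1_{A_1}|\gamma|^2]\). By (3.7) and Poincaré's inequality, \(\log M_1\) is within \(C\) of a constant in \(L^2(B(0,10\rho))\). With (3.6), it is within \(C\) of that constant pointwise on \(B(0,9\rho)\).

Multiplying \(\pi\) by a constant changes neither \(\gamma\) nor \(m_y/M_h\). We may therefore assume that \(c\le\Pi_0\le C\) on \(B(0,9\rho)\). For \(|t|\le8\rho\) and \(y\in A_h\), it follows that

\[
\pi(B(t,1))\le C,\qquad c\le M_h(t)\le h^C,\qquad m_y(t)\le h^C. \tag{A.5}
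\]

Apply (3.2) and Poincaré's inequality again, now to \(\log M_h\). There is a number \(\bar M\in[c,h^C]\) such that the set

\[
\mathcal N=\{t\in B(0,8\rho):|\log(M_h(t)/\bar M)|>1/\rho\}
\]

has volume at most \(h^C\rho^{-2}\).

*Step 2: distant prior mass is negligible.* Let \(|t|\le5\rho\) and \(v=|\theta-t|>\sigma\). Consider the \(2p\) points obtained by moving \(t\) a distance \(\sigma/4\) along a coordinate axis. Since \(p\le4\), one of them, say \(t'\), satisfies \(|\theta-t'|^2\le v^2-3\sigma v/16\). Also \((v-2h)^2\ge v^2-\sigma v/16\). Therefore

\[
F(\theta-t')\ge\sigma v\,f_0(v-2h)/16 .
\]

As \(\Pi_0\le C\) at these \(2p\) points, (A.2) gives, for \(y\in A_h\),

\[
\int_{|\theta-t|>\sigma}|\theta-t|\,f_y(t-\theta)\,\pi(d\theta)\le h^C/\sigma. \tag{A.6}
\]

*Step 3: localization.* Let \(0\le\chi\le1\) be \(1/\rho\)-Lipschitz, equal to 1 on \(B(0,2\rho)\) and to 0 outside \(B(0,3\rho)\). Put \(\pi_\chi=\chi\pi\).

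For each of the kernels \((1+|z|)f_y(z)\) and \(F_h(z)\), the suprema over the cubes of a unit grid have sum at most \(h^C\). By (A.5), their convolutions with the restriction of \(\pi\) to \(B(0,8\rho)\) are at most \(h^C\) everywhere. Splitting at \(|\theta-t|=\sigma\) and using (A.6), we get

\[
|J_y^{\pi_\chi}-\chi J_y|\le h^C/\sigma\quad\text{on }B(0,5\rho).
\]

Outside that ball, \(|J_y^{\pi_\chi}|\le h^C\), and its integral there is at most \(C\rho^pE[|Z|;|Z|>2\rho\mid y]\le h^C\rho^{p-1}\). Since \(J_y=\gamma m_y\), (3.7), (A.5) and Plancherel's theorem give

\[
\int|\hat\pi_\chi|^2\,\Psi\,dk\le h^C\rho^{p-1},\qquad\Psi(k)=E\big[1_{A_1}|\nabla\hat f_Y(k)|^2\big]. \tag{A.7}
\]

By (A.5) we also have

\[
\int|\hat\pi_\chi|^2\hat f_0\,dk=(2\pi)^p\iint f_0(\theta-\theta')\,\pi_\chi(d\theta)\,\pi_\chi(d\theta')\le C\rho^p. \tag{A.8}
\]

*Step 4: deconvolution.* Let \(0<\zeta<1\), and suppose that \(|k|\ge\zeta\) and \(\hat f_0(k)\ge\zeta\). The mixture representation and the Cauchy–Schwarz inequality give

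\[
|\nabla\hat f_0(k)|=|k|\,E[\tau e^{-\tau|k|^2/2}\mid0]\ge\frac{|k|\,\hat f_0(k)^2}{E[\tau^{-1}\mid0]}\ge c\zeta^3 .
\]

The density \(f\) is bounded and \(\int|\nabla f|\le CE[V^{-1/2}]<\infty\). Since \(g(y)f_y\) is a product of \(n\) translates of \(f\) by vectors of length at most \(2|y|\), we have \(\|f_y-f_0\|_1\le C|y|\) on \(A_1\). The second moments are bounded there, so \(|\nabla\hat f_y-\nabla\hat f_0|\le C|y|^{1/2}\). Restricting the expectation in (A.7) to \(|Y|\le c\zeta^6\) gives

\[
\Psi(k)\ge c\zeta^{6d+6}. \tag{A.9}
\]

For \(y\in A_h\), put

\[
\mathcal R_y=(f_y-f_0*F_h/a_h)*\pi_\chi .
\]

The kernel in parentheses is a difference of two probability densities with first moments at most \(h^C\). By this and (A.2), its Fourier transform is bounded in modulus by each of \(2\), \(h^C|k|\) and \(h^C\hat f_0(k)\).

Where \(|k|<\zeta\) or \(\hat f_0(k)<\zeta\), the squared modulus is thus at most \(h^C\zeta\hat f_0(k)\), and we use (A.8). Elsewhere we use (A.7) and (A.9). With \(\zeta=\rho^{-1/(6d+7)}\), this gives

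\[
\|\mathcal R_y\|_2^2\le h^C(\zeta\rho^p+\zeta^{-6d-6}\rho^{p-1})\le h^C\rho^{\,p-1/(6d+7)} .
\]

*Step 5: conclusion.* The cube \(\Omega\) lies in \(B(0,\rho)\). There, (A.6) gives \(m_y\le f_y*\pi_\chi+h^C/\sigma\). The function \(F_h*\pi_\chi\) is at most \(\bar Me^{1/\rho}\) on \(B(0,8\rho)\setminus\mathcal N\), and at most \(h^C\) everywhere. Hence \(f_0*F_h*\pi_\chi\le\bar M+h^C/\rho\) on \(\Omega\). It follows that

\[
\frac{m_y}{M_h}\le\frac1{a_h}+\frac{h^C}\sigma+C|\mathcal R_y|\quad\text{on }\Omega\setminus\mathcal N .
\]

On \(\mathcal N\) the ratio is at most \(h^C\). The lemma follows with \(c_0=1/(12d+14)\) and \(C_0\) large. □

**Proof of Lemma 3.4.** Suppose that \(x_1\) is the observation nearest to \(t\). For \(t'\in B(x_1,1)\) we have \(|x_i-t'|\le2|x_i-t|+1\). Hence \(g(y)\ge c\prod_{i\ge2}f(x_i-t)\), which is (3.13). In particular \(q\) is bounded, and we may assume \(|u|\ge1\).

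Take \(\theta=0\). Split (2.7) according to the numbers \(j\) and \(l\) of observations in the open balls \(B(0,|u|/2)\) and \(B(u,|u|/2)\).

*Case \(l\le1\).* By (3.13), the integrand is at most \(CL_x(u)\max_if(x_i)\). For each \(i\), at least \(n-2\) of the other observations lie outside \(B(u,|u|/2)\). The contribution is therefore at most

\[
C(f*f)(u)\,|u|^{-(n-2)\nu}\le C|u|^{-p-2-\alpha}.
\]

If also \(D\le R<|u|/2\), integrate the two observations nearest to 0 over \(B(0,R)\). The bound improves to \(CR^pf(u)^2|u|^{-(n-3)_+\nu}\). This is enough for (b) in this case, and it proves (c).

*Case \(j\le1\).* The first bound holds by symmetry. This case cannot occur when \(D\le R<|u|/2\).

*Case \(j,l\ge2\).* Here \(n\ge4\). Label the observations so that \(x_1\) is nearest to 0 and \(x_2\) is nearest to \(u\). Take the geometric mean of the bounds given by (3.13) at 0 and at \(u\). The integrand is at most

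\[
Cf(u)\,f(x_1)\,f(x_2-u)\prod_{i\ge3}\sqrt{f(x_i)f(x_i-u)} .
\]

Each factor of the product has integral at most \(C|u|^{-\nu}\) if \(\nu<p\), and at most \(C|u|^{-p}\log(2+|u|)\) otherwise. This completes (a).

If \(D\le R<|u|/2\) and \(\nu\le5/6\), one of these factors is integrated over \(B(0,R)\) only. This gains a factor \((R/|u|)^{(p-\nu)/2}\le(R/|u|)^{1/12}\), and completes (b).

For \(0<\alpha\le1/2\), the parameter \(\nu\) stays in a compact subset of \((0,\infty)\), and \(\nu\le5/6\) if \(n\ge4\). The constants are therefore uniform. □

The last two proofs use the following estimate.

**Lemma A.1.** *Assume \(R_0<\infty\), and let \(\Phi(v)=v^4/(r^2+v^2)\). For the priors (2.8) and every \(R>0\),*

\[
\big|E[|Z_w|^2-|Z|^2;D\le R]\big|\le CE[\Phi(|U|);D\le R]+Cr^2E[\min\{1,E'\tilde w(U)\};D\le R].
\]

**Proof.** Here put \(\Lambda^2=E'|U|^2\). Since \(\Phi(v)\) is convex in \(v^2\), we have \(\Phi(\Lambda)\le E'\Phi(|U|)\). On \(\Lambda>r/4\), Lemma 2.2 bounds \(\big||Z_w|^2-|Z|^2\big|\) by \(C\Phi(\Lambda)\). On \(\Lambda\le r/4\), it lets us replace \(w\) by \(\bar w\), at the cost of the last term in the statement.

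Let \(b(u)=\min(|u|^2/r^2,|u|/r)\). Then \(\bar w(u)=1+\xi\cdot u+O(b(u))\) and \(E'\bar w=1+O(\Lambda/r)\). On \(\Lambda\le r/4\) it follows that

\[
\big||Z_{\bar w}|^2-|Z|^2-2Z\cdot\Sigma_Y\xi\big|\le C\Lambda^4/r^2+C\Lambda\,E'[|U|\,b(U)]\le CE'\Phi(|U|).
\]

For the last step, treat \(|U|\le\Lambda\), \(\Lambda<|U|\le r\) and \(|U|>r\) separately. Reflecting the sample about \(\theta\) preserves its law, \(D\) and \(\Lambda\), and changes the sign of \(Z\cdot\Sigma_Y\xi\). That term therefore has expectation zero on \(\{D\le R,\ \Lambda\le r/4\}\). □

**Proof of Lemma 3.5.** We use repeatedly that \(P(D>R)\le CR^{-2-\alpha}\).

(a) Lemma 3.4(b) gives \(E[\Phi(|U|);D\le r]\le Cr^{-\alpha}\), uniformly in \(\alpha\). By Lemma A.1, it remains to prove

\[
E[\min\{1,E'\tilde w(U)\};D\le r]\le Cr^{-2-\alpha}. \tag{A.10}
\]

We may assume \(\ell<r/2\), since otherwise \(\tilde w=0\). Then \(|\theta|>r/2\).

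By Lemma 3.4(b) and (2.9), the event \(D\le2r^{1-12\eta}\) contributes at most \(Cr^\beta r^{-p-2-\alpha}r^{-\eta}=Cr^{-2-\alpha}\). Cover the rest by the events \(\{\zeta r<D\le2\zeta r\}\), where \(\zeta=2^{-k}\) and \(r^{-12\eta}\le\zeta\le1/2\). For each such event put \(v=\zeta^5r\), and consider three contributions.

First, the part of \(\tilde w(U)\) with \(|\theta+U|>v\) contributes at most

\[
C\zeta^{1/12}r^{-p-2-\alpha}\,r^\beta v^{-\eta}=C\zeta^{1/12-5\eta}r^{-2-\alpha}.
\]

Second, the probability that \(D>\zeta r\) and some observation lies in \(B(0,2v)\) is at most

\[
Cv^pr^{-p-\nu}(\zeta r)^{-(n-2)\nu}\le C\zeta^2r^{-2-\alpha}.
\]

Third, suppose that no observation lies in \(B(0,2v)\). Then (3.13) bounds the remaining part of \(E'\tilde w(U)\) by \(Cf(v)r^\beta\). Its contribution is at most

\[
C\zeta^{-5p-18}\,r^{\eta-\nu}\,r^{-2-\alpha}\le C\zeta r^{-2-\alpha},
\]

because \(r^{\eta-\nu}\le r^{-1/(n-1)}\le\zeta^{5p+19}\) by (3.14).

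Since \(5\eta<1/24\), summation over \(\zeta\) proves (A.10).

(b) For \(k\ge0\), put \(R=2^kr\) and \(\mathcal D=\{R<D\le2R\}\). Splitting at \(|U|=R\) and using Lemmas 2.2 and 3.4(b), we get

\[
E[|Z_w|^{2+1/24};\mathcal D]\le CR^{2+1/24}R^{-2-\alpha}. \tag{A.11}
\]

Let \(1\le K\le2^k\). Let \(\mathcal E\) be the part of \(\mathcal D\) on which the nearest observation is within \(K\) of \(\theta\), while the others are within \(KR\) of \(\theta\) and at least \(R/K\) from one another. Direct integration gives

\[
P(\mathcal D\setminus\mathcal E)\le C(K^{-\nu}+K^{-p})R^{-2-\alpha}.
\]

On \(\mathcal E\), all pairwise distances are at least \(R/2K\), so \(g(Y)\le nf(R/4K)^{n-1}\). Also \(L_X\ge cK^{-C}R^{-(n-1)(p+\nu)}\) on \(B(\theta,1)\). Hence \(E'w\ge cK^{-C}\). Since \(|u|w(u)\le2r\) for \(|u|>2r\), we obtain \(|Z_w|\le2r+2r/E'w\le CrK^C\) on \(\mathcal E\).

By (A.11) and Hölder's inequality,

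\[
E[|Z_w|^2;\mathcal D]\le C(r^2K^C+R^2K^{-c})R^{-2-\alpha}.
\]

Take \(K\) to be a sufficiently small fixed power of \(2^k\). The bound becomes \(C2^{-ck}r^{-\alpha}\), and we sum over \(k\).

(c) For \(k\ge0\), put \(R=2r(4n)^k\). Let \(\mathcal E_k\) be the event that all pairwise distances lie in \((R,4nR]\). These events are disjoint, depend only on \(Y\), and imply \(D>r\). Placing each \(X_i\) within \(R/4\) of \(\theta+2(i-1)Re\) shows that \(P(\mathcal E_k)\ge cR^{-2-\alpha}\).

On \(\mathcal E_k\) we have \(g(Y)\le nf(R/2)^{n-1}\). So the flat-prior posterior gives mass at least \(c\) to the unit ball around each observation, and \(\operatorname{tr}\Sigma_Y\ge cR^2\). Therefore

\[
E[|Z|^2;D>r]\ge cr^{-\alpha}\sum_{k\ge0}(4n)^{-k\alpha}\ge c\,\alpha^{-1}r^{-\alpha}.\qquad□
\]

**Proof of Lemma 3.6.** Fix \(0<\zeta<1/4\). By Lemma A.1, Lemma 3.4(b), (c) and (2.9),

\[
r^\alpha\big|E[|Z_w|^2-|Z|^2;D\le\zeta r]\big|
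\le C\int\frac{|x|^{2-p-\alpha}}{1+|x|^2}\min\Big(1,\frac\zeta{|x|}\Big)^{1/12}dx+Cr^{\eta-\nu}.
\]

This tends to zero when first \(r\to\infty\) and then \(\zeta\to0\).

On \(D>\zeta r\), label the observations so that \(X_1=\theta+z\) and \(X_2=\theta+rx\), with \(|z|<r|x|\) and \(|x|>\zeta\). The two labellings give a factor 2. Fix \(z\) and \(x\ne-\vartheta\), and consider the normalized likelihood

\[
u\mapsto f(z-u)f(rx-u)/f(rx).
\]

On \(B(0,\varepsilon r)\) it equals \(f(z-u)\), and on \(B(rx,\varepsilon r)\) it equals \(f(rx-u)\), up to factors \(1+O(\varepsilon)+o(1)\). Outside these balls it is \(O(r^{p+\nu}(r+|u|)^{-2(p+\nu)})\). By (2.9), its integral there against \((1+|u|/r)w(u)\) is \(O(r^{\eta-\nu})\). Letting \(r\to\infty\) and then \(\varepsilon\to0\), we find

\[
\frac{Z_w}r\to\frac{v}{1+v}\,x,\qquad\frac Zr\to\frac x2,\qquad\text{where }v=(\lambda^2+|\vartheta+x|^2)^{-\beta/2}.
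\]

Thus \(r^{-2}(|Z_w|^2-|Z|^2)\to|x|^2\,\Xi(v)\).

By (3.13), \(E'|U|\le C(1+D)\). So Lemma 2.2 bounds \(r^{-2}(|Z_w|^2+|Z|^2)\) by a multiple of \(|x|^2\) on \(|x|>\zeta\). The density of \((z,x)\), multiplied by \(r^\nu\), is at most \(c_\nu f(z)|x|^{-p-\nu}\) and converges to it. Dominated convergence, followed by \(\zeta\to0\), completes the proof. □
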